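# LIMITS OF STABILIZING INDEPENDENT LEARNING VIA ADAPTIVE TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive trust regions aim to stabilize independent learning by changing how far each agent moves. Coupling-Adaptive Regularized Policy Optimization (CARPO) is one such rule. We ask what the best possible rule can do, even one that knows the whole game. We work in single-state games with exact advantages and one policy per agent. For two agents with $\chi^2$ or KL trust regions, near a generic fully mixed equilibrium, we determine up to a null set the directions of deviation from which some rule converges with bounded overshoot. The answer is an explicit convex cone. Consequently, local exponential stability is attainable exactly when an interaction matrix has only negative real eigenvalues. In Shapley's game one third of the directions can be recovered, and in its $m$-action version only a fraction $e^{-\Omega(m^2)}$. We also give two $N$-agent examples with $\mathcal O(1)$ coupling. On a matching-pennies ring started from identical, slightly biased policies, exact $\chi^2$ or ratio-constrained steps can reach equilibrium if and only if the radii may differ by a factor greater than $N-1$. In the second example, the unique Nash equilibrium is strict and maximizes joint return, yet all surrogate-improving updates from the uniform policy keep the return below a prescribed small fraction of that maximum.

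## 1 INTRODUCTION

Independent learners improve their own surrogate objectives at the same time, so each one optimizes against opponents that are about to change. Trust regions limit the resulting error. Early analyses prescribe radii that shrink like $1/N$ with the number of agents (Sun et al., 2022; Su & Lu, 2024).

Anonymous (2026) replaces the agent count by a coupling coefficient $\mathcal C_i$, which stays bounded when interactions are sparse. The resulting algorithm, CARPO, sets each agent's radius inversely to its estimated coupling, within a fixed interval $[\epsilon_{\min},\epsilon_{\max}]$. Its theory bounds the error of a single update. It leaves open how much stability this rule, or any better one, can provide over many updates.

Existing theory does not settle the question. Variable learning rates make gradient play converge with two agents and two actions (Bowling & Veloso, 2002), but further guarantees cover only special classes of games (see Yongacoglu et al., 2024, Section 3.2). The impossibility theorem of Hart & Mas-Colell (2003) assumes that agents ignore one another's payoffs. CARPO falls outside it because its radii are computed from other agents' advantages.

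We therefore treat the radii as free controls. Any obstruction that remains applies to every coupling coefficient and every estimator of it. All our results concern single-state games with exact advantages and separately parameterized policies.

1. For two agents with $\chi^2$ or KL trust regions, near a generic fully mixed equilibrium, we characterize almost all directions from which convergence with bounded overshoot is possible (Theorem 3.1). This gives a necessary and sufficient condition for local exponential stabilization with any number of actions, and an explicit rule when the condition holds.

2. We show that the factor $1/N$ can return under sparse interactions. On a ring with $\mathcal C_i\le1$, exact steps and identical, slightly biased initial policies, the sharp threshold for $\epsilon_{\max}/\epsilon_{\min}$ is $N-1$ (Theorem 4.1).

3. We construct sparse games in which no surrogate-improving updates from the uniform policy approach the optimal joint return, although the optimum is the only Nash equilibrium (Theorem 4.2). This covers every trust-region geometry, including PPO clipping with exact expectations.

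## 2 PRELIMINARIES

### 2.1 SINGLE-STATE GAMES AND COUPLING

Each agent $i\in\{1,\dots,N\}$ has finitely many actions, a policy $\pi^i$ and a reward $r_i(\boldsymbol a)$. Actions are drawn independently. Dropping the factor $1/(1-\gamma)$, write $J_i=\mathbb E[r_i]$ and $J=\sum_iJ_i$. With $u_i(a_i)=\mathbb E_{\boldsymbol a_{-i}}[r_i(a_i,\boldsymbol a_{-i})]$, the independent surrogate and the coupling coefficient of Anonymous (2026) become

$$\mathcal L^i_{\rm ind}(\pi^i_{\rm new})=\langle\pi^i_{\rm new}-\pi^i,u_i\rangle,\qquad \mathcal C_i=\sum_{j\ne i}\mathbb E_{a_j}\sqrt{\operatorname{Var}_{a_i}\mathbb E[r_j\mid a_i,a_j]}.\tag{1}$$

That paper's guarantees use two assumptions. Interaction sparsity requires influence to decay exponentially on a graph of polynomial growth. It holds in Section 4, where bounded rewards have a fixed range on a ring or a path. The second assumption limits the state-distribution shift, which is zero with a single state.

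### 2.2 TRUST-REGION RULES

In each round, a *rule* selects radii $\epsilon_i\ge0$, using any information about the game and the history. All agents then maximize their surrogates over their trust regions simultaneously. An indifferent agent keeps its policy.

Let $\Sigma(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$. For a ball in $\chi^2(\pi^i_{\rm new}\|\pi^i)$ or in $\mathrm{KL}(\pi^i_{\rm new}\|\pi^i)$, a fully mixed maximizer has the respective form

$$\pi^i_{\rm new}=\pi^i+\eta\,\Sigma(\pi^i)u_i\qquad\text{or}\qquad\pi^i_{\rm new}\propto\pi^ie^{\eta u_i}.\tag{2}$$

Choosing a radius is thus the same as choosing a step size $\eta\ge0$. A *schedule* is any sequence of these choices, with no bound on their size.

## 3 THE REACH OF ADAPTIVE TRUST REGIONS WITH TWO AGENTS

### 3.1 A CONE OF RECOVERABLE DEVIATIONS

Let both agents have $m$ actions, with $u_1=R_1\pi^2$ and $u_2=R_2\pi^1$. Let $\pi_*$ be a fully mixed Nash equilibrium and put $\Sigma_i=\Sigma(\pi^i_*)$. On $\mathcal H=\{v\in\mathbb R^m:\sum_av_a=0\}$, define the *interaction matrix*

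$$M=\Sigma_1R_1\Sigma_2R_2|_{\mathcal H}.$$

We call $\pi_*$ *generic* if the eigenvalues $\lambda_1,\dots,\lambda_{m-1}$ of $M$ are distinct and nonzero. In that case

$$p=\pi^1-\pi^1_*,\qquad q=\Sigma_1R_1(\pi^2-\pi^2_*)$$

are coordinates $z=(p,q)\in\mathcal H^2$ for the joint policy. We write $p_k,q_k$ for their components in a complex eigenbasis of $M$.

**Definition 3.1** (Recovery Cone)**.** Let $\mathcal K(q)\subseteq\mathcal H$ be the closed convex cone generated by

$$\{(M+\tau I)^{-1}q:\ \tau>0,\ -\tau\text{ is not an eigenvalue of }M\}.\tag{3}$$

**Theorem 3.1** (Recoverable Directions)**.** *Let $\pi_*$ be generic, let the agents use $\chi^2$ or KL trust regions, and fix $(p,q)$ with every $q_k\neq0$. Consider runs started at $z_0=s(p,q)$ with $s>0$.*

*(a) If $-p\in\operatorname{int}\mathcal K(q)$, there are $D<\infty$ and $\rho<1$ such that, for all sufficiently small $s$, some schedule satisfies $|z_t|\le Ds\rho^t$ for all $t$.*

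*(b) If $-p\notin\mathcal K(q)$, there is $\delta>0$ with the following property. For every $D<\infty$ and all sufficiently small $s$, no schedule reaches $|z|\le\delta s$ while staying in $|z|\le Ds$.*

We call the directions in (a) *recoverable*. The boundary of a convex set has measure zero, so almost every direction falls under (a) or (b).

*Proof Sketch.* To first order, a schedule acts on each eigenvector of $M$ through a $2\times2$ matrix of polynomials in the eigenvalue. Because step sizes are nonnegative, it can drive the state near zero only if $-p_k/q_k$ is close to a common positive combination of the functions $1/(\lambda_k+\tau)$. Conversely, each such combination has a continued fraction with positive coefficients, and these coefficients serve as step sizes. Appendix A gives the full proof, including the nonlinear terms. □

**Remark (Fixed Step Sizes).** With fixed positive step sizes $\eta,\zeta$, the Jacobian at $\pi_*$ has eigenvalues $1\pm\sqrt{\eta\zeta\lambda_k}$, so $\pi_*$ is always unstable. Any stability below is due to adaptation.

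### 3.2 TRACTABLE STABILIZATION: A SPECTRAL TEST AND A FEEDBACK RULE

**Corollary 3.2** (Spectral Test)**.** *For two agents with $\chi^2$ or KL trust regions, some rule makes a generic fully mixed equilibrium locally exponentially stable if and only if every eigenvalue of $M$ is real and negative. Otherwise $\mathcal K(q)$ lies in a half-space whenever all $q_k\neq0$, so at most half of the directions are recoverable.*

Here local exponential stability means $|z_t|\le D\rho^t|z_0|$ for all small $z_0$, with $\rho<1$. When $\lambda_k=-\omega_k^2$ with $\omega_k>0$, the following step sizes $\eta$ and $\zeta$ for agents 1 and 2 achieve it. In a real eigenbasis, set

$$V=\tfrac12\sum_k(\omega_k^2p_k^2+q_k^2),\qquad h=\frac{\sum_k\omega_k^2p_kq_k}{V\max_k\omega_k}\in[-1,1],\qquad(\eta,\zeta)=\eta_0(1-\xi h,\ 1+\xi h).\tag{4}$$

Any $\xi\in(0,1)$ works if $\eta_0$ is small enough. Zero-sum games pass the test, since there $-M$ is a product of two positive semidefinite matrices.

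In general-sum games the recoverable set can be very small. In the *cyclic game*, $R_1=I$ and $R_2$ is the cyclic shift: agent 1 wants to match, and agent 2 wants to be one action ahead. The uniform policy is a generic equilibrium. For $m=3$ this is the game of Shapley (1964).

**Corollary 3.3** (Cyclic Games)**.** *Let the two deviations from the uniform policy point along independent standard Gaussian vectors in $\mathcal H$. Under $\chi^2$ or KL trust regions, this direction is recoverable with probability exactly $1/3$ for $m=3$, and with probability $e^{-\Omega(m^2)}$ as $m\to\infty$.*

Both corollaries are proved in Appendix B.

## 4 LIMITS IN LARGE SPARSE GAMES

### 4.1 A SHARP THRESHOLD FOR THE ADAPTIVE RANGE

Consider the $N$-agent version of the game of Jordan (1993), with $N\ge2$. Actions are $a_i=\pm1$ and rewards are $r_i=a_ia_{i-1}$, where $a_0=-a_N$. Write $x_i=\mathbb E[a_i]$. The unique Nash equilibrium is $x=0$. Each agent affects one other agent, and $\mathcal C_i=\sqrt{1-x_i^2}\le1$.

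A schedule has *spread at most $\kappa$* if $\max_i\epsilon_i\le\kappa\min_i\epsilon_i$ in every round. The common scale may change freely between rounds.

**Theorem 4.1** (Necessary Spread)**.** *Let all agents maximize exactly over $\sqrt{\chi^2}\le\epsilon_i$, or let all maximize exactly over $\max_a|\pi^i_{\rm new}(a)/\pi^i(a)-1|\le\epsilon_i$. Start from identical policies $x_i=\bar x\in(0,1)$.*

*(a) If $\kappa\le N-1$, every schedule of spread at most $\kappa$ keeps $\max_i|x_i|\ge\bar x$ forever.*

*(b) If $\kappa>N-1$ and $\bar x$ is sufficiently small, some schedule of spread at most $\kappa$ converges geometrically to the equilibrium.*

*Proof Sketch.* In any round, at most one agent moves toward equilibrium, and the other $N-1$ then move away. That agent must outpace all the others combined. See Appendix C. □

**Remark (Scalability).** CARPO's reported intervals have spread at most $5$. With exact steps, no rule of that spread converges here for $N\ge6$, even if the interval is annealed. Bounded coupling permits a one-step error bound with $\mathcal O(1)$ coefficients, but convergence can still require some radii below $1/(N-1)$ times the largest.

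### 4.2 A TRAP FOR EVERY TRUST-REGION GEOMETRY

Call a simultaneous update *surrogate-improving* if $\mathcal L^i_{\rm ind}(\pi^i_{\rm new})\ge0$ for every $i$. The expected PPO clipped objective is at most $\mathcal L^i_{\rm ind}$ and equals it at the old policy. Hence an update that decreases no agent's expected clipped objective is surrogate-improving, whatever the clipping ranges.

**Theorem 4.2** (An Unreachable Optimal Equilibrium)**.** *For every $\varepsilon\in(0,1/2)$ there is an integer $n$ such that, for every multiple $N$ of $2n$, some $N$-agent game with two actions per agent and rewards in $[0,1]$ has the following properties.*

*(a) Each reward depends only on a block of $2n$ agents, so $\mathcal C_i\le n$ under every policy.*

*(b) There is exactly one Nash equilibrium, pure or mixed. It is strict, uniquely maximizes $J$, and gives every agent more than $1-\varepsilon$.*

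*(c) Every sequence of surrogate-improving updates from the uniform policy keeps $J_i<\varepsilon$ for all agents at all times.*

*Proof Sketch.* Each block has two teams, whose average actions define a point in the plane. Outside a square around the equilibrium, one entire team always strictly prefers to hold its coordinate outside the square. The teams take turns in this role, which creates no further equilibrium. See Appendix D. □

In a social dilemma or a stag hunt, poor return is explained by a poor equilibrium. This game has none.

## 5 RELATED WORK

**Variable Learning Rates.** The closest positive result is WoLF gradient ascent for $2\times2$ games (Bowling & Veloso, 2002). Rule (4) builds on its idea and on the damping controls of Jurdjevic & Quinn (1978). Corollary 3.2 locates the exact local limit of that idea for generic fully mixed equilibria. Leslie & Collins (2003) obtain convergence in Shapley's and Jordan's games using smoothed best responses and separated timescales. Hadiji & Sachs (2026) use the same interaction matrix to analyze optimistic updates with constant step sizes. So & Ma (2025) and Mahesh et al. (2026) study stability under positive definite preconditioners. These works do not characterize what arbitrary step-size schedules can reach.

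**Impossibility Results and Paths to Equilibrium.** Hart & Mas-Colell (2003) rule out general convergence of uncoupled dynamics. Flokas et al. (2020) show that mixed equilibria cannot be asymptotically stable under continuous-time follow-the-regularized-leader. Viossat (2008) gives games in which broad classes of evolutionary dynamics eliminate all equilibrium strategies. Our lower bounds allow coupled, discontinuous and history-dependent radii. Yongacoglu et al. (2024) show that equilibrium is always reachable if agents that are not best responding may move arbitrarily. Theorem 4.2 shows that reward-decreasing moves can be necessary on such paths, even when the equilibrium is unique and strict.

**Techniques.** The correspondence between positive continued fractions and sums of simple poles is due to Stieltjes (1894), and Gantmacher & Krein (2002) interpret it through loaded strings. Our proof of Theorem 3.1 reads a schedule as such a string. Its necessity part adapts Weyl's limit-point argument to simultaneous, nonlinear updates. Encoding a real number by a team of binary threshold agents is a known device (e.g., Babichenko, 2016).

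## 6 CONCLUSION AND LIMITATION

For two agents near a generic fully mixed equilibrium, the recovery cone describes what any $\chi^2$ or KL trust-region rule can correct with bounded overshoot. In sparse populations, a fixed adaptive range can fail as $N$ grows, and even unrestricted adaptation can miss a unique optimal equilibrium. These results are consistent with the one-step bounds of Anonymous (2026). They show that its two assumptions cannot by themselves yield a guarantee of convergence to equilibrium or of near-optimal return.

**Limitation.** Section 3 is local and does not exclude convergence after an excursion much larger than the initial deviation. It also omits repeated eigenvalues and partially mixed equilibria. Only Theorem 4.2 covers inexact optimization of the clipped objective. Sampling noise, entropy bonuses and shared networks can change update directions and lie outside our model.

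## A PROOF OF THEOREM 3.1: RECOVERABLE DIRECTIONS

**Step 1: Local Form of the Update.** Both updates in (2) can be written as $\pi^i_{\rm new}-\pi^i=\eta\bar\Sigma u_i$. For $\chi^2$, $\bar\Sigma=\Sigma(\pi^i)$. For KL, $\bar\Sigma$ is the average of $\Sigma$ along the path proportional to $(\pi^i)^{1-x}(\pi^i_{\rm new})^x$, $x\in[0,1]$. In both cases $\bar\Sigma\mathbf 1=0$, and near equilibrium $\bar\Sigma=\Sigma_i+\mathcal O(|z_t|+|z_{t+1}|)$.

The vectors $R_1\pi_*^2$ and $R_2\pi_*^1$ are constant. So step sizes $\eta_t,\zeta_t$ for agents 1 and 2 give

$$p^{t+1}=p^t+\eta_t(q^t+e_t),\qquad q^{t+1}=q^t+\zeta_t(Mp^t+e'_t),\tag{5}$$

where $|e_t|+|e'_t|=\mathcal O(|z_t|^2+|z_{t+1}|^2)$, with a constant independent of the step sizes.

**Step 2: The Adjoint Recursion.** For a schedule of length $T\ge1$, define polynomials in $\lambda$ by

$$\alpha_T=\beta_T=1,\qquad\alpha_t=\alpha_{t+1}+\zeta_t\lambda\beta_{t+1},\qquad\beta_t=\beta_{t+1}+\eta_t\alpha_{t+1}.\tag{6}$$

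Put $g_t=\eta_t+\zeta_t$ and $n_t=|\alpha_t|+|\beta_t|$.

**Lemma A.1.** *Fix $\lambda=|\lambda|e^{i\theta}\neq0$ with $0\le\theta<\pi$. Uniformly over schedules:*

*(i) $\alpha_t,\beta_t\ne0$ and $\arg(\beta_t/\alpha_t)\in[-\theta,0]$.*

*(ii) $n_0$ is bounded away from zero and tends to infinity as $\sum_{t<T}g_t\to\infty$.*

*(iii) If $\sum_{t<T-1}g_t\le G$, then $\sum_{t<T}g_tn_{t+1}\le B(G)\,n_0$, where $B(G)$ depends only on $G$ and $\lambda$.*

*By conjugation, (ii) and (iii) hold for every $\lambda\notin(-\infty,0]$.*

*Proof.* (i) Argue by backward induction. After a common rotation, $\arg\alpha_{t+1}=0$ and $\arg\beta_{t+1}=-\varphi$ with $\varphi\in[0,\theta]$. Then $\alpha_t$ is nonzero with argument in $[0,\theta-\varphi]$, and $\beta_t$ is nonzero with argument in $[-\varphi,0]$.

(ii) Let $c=\cos(\theta/2)\in(0,1]$ and $W_t=\operatorname{Re}(e^{i\theta/2}\bar\alpha_t\beta_t)$. Expanding (6) gives

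$$W_t=(1+\eta_t\zeta_t|\lambda|)W_{t+1}+c\eta_t|\alpha_{t+1}|^2+c\zeta_t|\lambda||\beta_{t+1}|^2.\tag{7}$$

Hence $c=W_T\le W_t\le W_0$. Since $W_{t+1}\le|\alpha_{t+1}||\beta_{t+1}|$ and $1+cx\ge(1+x)^c$ for $x\ge0$,

$$\frac{W_t}{W_{t+1}}\ge1+c\eta_t\frac{|\alpha_{t+1}|}{|\beta_{t+1}|}\ge\left(\frac{|\beta_t|}{|\beta_{t+1}|}\right)^c.$$

The last term of (7) gives the same bound for $\alpha$. Thus $|\alpha_t|,|\beta_t|\le H:=(W_0/c)^{1/c}$. Their product is at least $c$, so both are at least $c/H$. Summing (7) yields

$$W_0\ge c^3H^{-2}\min(1,|\lambda|)\sum_{t<T}g_t.$$

Therefore $W_0\to\infty$ with $\sum g_t$. Finally, $n_0\ge2\sqrt{W_0}\ge2\sqrt c$.

(iii) Complex numbers at an angle of at most $\theta$ satisfy $|x+y|\ge c(|x|+|y|)$. By (i), this applies to both sums in (6). It gives $n_t\ge cn_{t+1}$ and $n_{T-1}\ge c\min(1,|\lambda|)g_{T-1}$.

The triangle inequality also gives $n_t\ge(1-Lg_t)n_{t+1}$, with $L=\max(1,|\lambda|)$. Since $\max(c,1-x)\ge e^{-x/c}$ for $x\ge0$, we obtain $n_t\le e^{LG/c}n_0$ for all $t\le T-1$. This bounds the terms with $t<T-1$. The last term is $2g_{T-1}=\mathcal O(n_{T-1})$. □

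**Step 3: The Rational Function of a Schedule.** Let $f=\beta_0/\alpha_0$, a real rational function of $\lambda$. By Lemma A.1(i) and $\alpha_0(0)=1$, its poles are negative. Moreover, $\operatorname{Im}f\le0$ on the upper half-plane and $f>0$ on $(0,\infty)$.

Apply the sign condition on $\operatorname{Im}f$ to the leading term at each pole and at infinity. Each pole must be simple with positive residue, and the polynomial part must be $c_0-c'\lambda$ with $c'\ge0$. Positivity at $+\infty$ forces $c'=0$ and $c_0\ge0$. Hence

$$f(\lambda)=c_0+\sum_j\frac{c_j}{\lambda+\tau_j},\qquad c_0,c_j\ge0,\quad\tau_j>0.\tag{8}$$

Let $\Lambda=\{k:\lambda_k\notin(-\infty,0)\}$. For $k\notin\Lambda$, let $\tau\to-\lambda_k$ from either side. Then $|\lambda_k+\tau|(M+\tau I)^{-1}q$ tends to $\pm q_k$ times the $k$th eigenvector. So $\mathcal K(q)$ contains that entire eigenline, and membership in $\mathcal K(q)$ depends only on the components in $\Lambda$.

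Also $q=\lim_{\tau\to\infty}\tau(M+\tau I)^{-1}q\in\mathcal K(q)$. By (8), the vector with components $f(\lambda_k)q_k$ on $\Lambda$ and zero elsewhere therefore lies in $\mathcal K(q)$. Values $\tau_j$ excluded from (3) are handled by continuity.

**Step 4: Proof of Part (b).** Suppose the conclusion fails. Then for each small $\delta>0$ there is a $D$ such that, for arbitrarily small $s$, some run reaches $|z|\le\delta s$ within $|z|\le Ds$.

By Lemma A.1(ii), choose $G$ so that $\sum g_t>G$ implies $n_0\ge D/\delta$ at every $\lambda_k$ with $k\in\Lambda$. Stop the run at the first $T$ with $|z_T|\le\delta s$ or $\sum_{t<T}g_t>G$. In either case, $|z_T|/(sn_0)=\mathcal O(\delta)$.

Evaluate (6) at $\lambda_k$. By (5), the quantity $\alpha_tp^t_k+\beta_tq^t_k$ changes by $\mathcal O(g_tn_{t+1}D^2s^2)$ in round $t$. Sum over rounds, apply Lemma A.1(iii), and divide by $sn_0$:

$$\frac{|p_k+f(\lambda_k)q_k|}{1+|f(\lambda_k)|}=\mathcal O\big(\delta+B(G)D^2s\big),\qquad k\in\Lambda.$$

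The implied constant depends only on the game. For sufficiently small $s$, the right side is $\mathcal O(\delta)$.

Let $\delta\to0$. Since $q_k\ne0$, we obtain functions of the form (8) with $f(\lambda_k)q_k\to-p_k$ for all $k\in\Lambda$ at once. Step 3 and closedness give $-p\in\mathcal K(q)$, a contradiction.

**Step 5: A Finite Schedule for Part (a).** Let $-p\in\operatorname{int}\mathcal K(q)$. The generators (3) span $\mathcal H$, and a convex set has the same interior as its closure. We can thus subtract from $-p$ a small positive multiple of each vector in a basis of generators and remain in their conic hull. This gives

$$-p=\sum_{j=1}^nc^0_j(M+\tau_jI)^{-1}q,$$

where $c_j^0>0$, the $\tau_j$ are distinct, and these $n$ generators span $\mathcal H$.

We use the following theorem (Stieltjes, 1894; Gantmacher & Krein, 2002). For positive $c_j$ and distinct positive $\tau_j$,

$$f_c(\lambda):=\sum_{j=1}^n\frac{c_j}{\lambda+\tau_j}=\cfrac1{\zeta_1\lambda+\cfrac1{\eta_1+\cdots+\cfrac1{\zeta_n\lambda+1/\eta_n}}},$$

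with all $\zeta_j,\eta_j>0$. These coefficients come from the Euclidean algorithm and are continuous in $c$.

Let the agents alternate, agent 2 first, with steps $\zeta_1,\eta_1,\dots,\zeta_n,\eta_n$. Without the error terms in (5), the final state from $(p,q)$ is $(P_0(c),Q_0(c))$, where $P_0=a(M)p+b(M)q$.

The polynomials $a,b$ follow recursion (6) from the terminal value $(1,0)$. In that recursion, a step by agent 1 adds $\eta_j$ to $b/a$, and a step by agent 2 adds $\zeta_j\lambda$ to $a/b$. Thus $b/a=f_c$. Since $a(0)=1$, $\deg a\le n$ and $f_c$ has $n$ poles, $a(\lambda)=\prod_j(1+\lambda/\tau_j)$. Consequently

$$P_0(c)=a(M)\Big(p+\sum_jc_j(M+\tau_jI)^{-1}q\Big).$$

The matrix $a(M)$ is invertible, so $P_0$ is affine, onto, and zero at $c^0$. Choose an affine map $c(v)$ with $c(0)=c^0$ and $P_0(c(v))=v$. Fix a closed ball $\mathcal B\subset\mathcal H$ around zero on which $c(v)>0$.

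**Step 6: Landing on a Stable Manifold.** After these $2n$ rounds, repeat a step of size $\ell$ by agent 2 followed by a step of size $1$ by agent 1. This two-round map is smooth near zero. Its Jacobian on the $k$th component is

$$\begin{pmatrix}1+\ell\lambda_k&1\\ \ell\lambda_k&1\end{pmatrix}.$$

The determinant is $1$, and for large $\ell$ the trace has modulus greater than $2$. So the eigenvalues are $\mu_k$ and $1/\mu_k$ with $|\mu_k|<1$. The stable eigenvector satisfies $p_k=-(1-\mu_k)q_k/(\ell\lambda_k)$.

The stable manifold theorem (Shub, 1987) states that a hyperbolic fixed point of a smooth local diffeomorphism has a smooth local invariant manifold tangent to its stable subspace, on which $|z_t|\le D'\rho^t|z_0|$ for some $\rho<1$. Here the manifold is a graph $p=\psi_\ell(q)$, with $\psi_\ell(0)=0$ and $\|\psi'_\ell(0)\|=\mathcal O(1/\ell)$.

Write $s(P_s(c),Q_s(c))$ for the true state after the first $2n$ rounds from $s(p,q)$. As $s\to0$, $(P_s,Q_s)\to(P_0,Q_0)$ uniformly on $c(\mathcal B)$. For large $\ell$ and then all small $s$, the continuous map

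$$v\mapsto v-P_s(c(v))+s^{-1}\psi_\ell\big(sQ_s(c(v))\big)$$

therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. The corresponding schedule lands on the stable manifold after $2n$ rounds and stays within $\mathcal O(s)$ until then. This proves (a). □

## B PROOFS OF COROLLARIES 3.2 AND 3.3

### B.1 THE SPECTRAL TEST

**Step 1: Necessity.** Suppose some $\lambda_k$ has argument $\theta\in[0,\pi)$, and let all components of $q$ be nonzero. The argument of $1/(\lambda_k+\tau)$ lies in $[-\theta,0]$. Hence $\mathcal K(q)$ lies in the half-space

$$\{v:\operatorname{Re}(e^{i\theta/2}v_k/q_k)\ge0\},$$

which excludes $-q$. Theorem 3.1(b) with $p=q$ rules out local exponential stability.

**Step 2: Sufficiency.** Let $\lambda_k=-\omega_k^2$ for all $k$, and consider the flow

$$\dot p_k=(1-\xi h)q_k,\qquad\dot q_k=-(1+\xi h)\omega_k^2p_k.$$

The vector field is homogeneous of degree one and smooth away from zero, so it is Lipschitz. Differentiation gives $\dot V=-2\xi(\max_k\omega_k)h^2V\le0$.

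Suppose a nonzero solution has $V(1)=V(0)$. Then $h=0$ on $[0,1]$, so $p_k=A_k\cos(\omega_kt+\varphi_k)$ and

$$\sum_k\omega_k^3A_k^2\sin(2\omega_kt+2\varphi_k)=0\quad\text{on }[0,1].$$

The frequencies are distinct, so every $A_k=0$, a contradiction. Compactness and homogeneity give $V(1)\le\rho_0V(0)$ for a uniform $\rho_0<1$.

By (5), rule (4) is the Euler scheme of this flow with step $\eta_0$, plus an error $\mathcal O(\eta_0|z|^2)$ per round. By Gronwall's inequality, the first $\lceil1/\eta_0\rceil$ iterates remain $\mathcal O(|z_0|)$ and end within $\mathcal O((\eta_0+|z_0|)|z_0|)$ of the flow at time $1$. For small $\eta_0$ and $z_0$, each such block of rounds reduces $V$ by a fixed factor. □

### B.2 CYCLIC GAMES

**Step 1: Fourier Coordinates.** Here $M$ is $m^{-2}$ times the cyclic shift, and $q$ is $m^{-1}$ times the second deviation. Positive rescaling of $M$ or $q$ does not change $\mathcal K(q)$. So we may take $\lambda_k=e^{2\pi ik/m}$ and let $p,q$ be independent standard Gaussians.

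For $1\le k<m/2$, the ratios $F_k=-p_k/q_k$ are independent ratios of circular complex Gaussians. Each has density $\pi^{-1}(1+|F|^2)^{-2}$. In particular, $\Pr(|F_k|\ge x)\le x^{-2}$, and a disc of radius $x$ has probability at most $x^2$.

For $m=3$, the component $v_1$ determines $v\in\mathcal H$. The argument of $1/(\lambda_1+\tau)$ ranges over $(-2\pi/3,0)$, so the direction is recoverable exactly when $\arg F_1$ lies in this interval. This has probability $1/3$.

**Step 2: Constraints on Nearby Components.** Let $n=\lfloor m/13\rfloor$. For $k,l\le n$ and $\tau>0$,

$$|\lambda_k-\lambda_l|\le\tfrac12,\qquad\operatorname{Re}\lambda_k\ge\tfrac78,\qquad|\lambda_k+\tau|\ge1.$$

Take $f=\sum_jc_j/(\lambda+\tau_j)$ with $c_j\ge0$, and set $S=\sum_jc_j/(1+\tau_j)$. Then $\frac78S\le\operatorname{Re}f(\lambda_k)\le|f(\lambda_k)|\le\frac87S$. The divided differences satisfy

$$|f[\lambda_1,\dots,\lambda_k]|\le\sum_j\frac{c_j}{\prod_{l\le k}|\lambda_l+\tau_j|}\le\tfrac87S\le2|f(\lambda_1)|.$$

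Apply Newton's interpolation formula and pass to limits. If $-p\in\mathcal K(q)$, then

$$|F_k|\ge|F_1|/2,\qquad|F_k-I_k|\le2^{2-k}|F_1|\qquad(2\le k\le n),$$

where $I_k$ is the value at $\lambda_k$ of the polynomial interpolating $F_1,\dots,F_{k-1}$.

**Step 3: Probability of the Constraints.** If $|F_1|>2^{n/4}$, all $n$ ratios must have modulus at least $2^{n/4-1}$. This has probability at most $2^{-n^2/2+2n}$.

Otherwise, each $F_k$ with $k\ge2$ must lie in a disc of radius $2^{n/4+2-k}$ determined by its predecessors. This has probability at most $\prod_{k=2}^n2^{n/2+4-2k}=2^{-n^2/2+\mathcal O(n)}$. The total is $e^{-\Omega(m^2)}$. □

## C PROOF OF THEOREM 4.1: NECESSARY SPREAD

**Step 1: A Single Moving Front.** Extend the indices by $x_{i+N}=-x_i$. At a Nash equilibrium, a nonzero $x_i$ would force all later coordinates to share its sign, including $x_{i+N}$. So $x=0$ is the only equilibrium.

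The exact update is

$$x_i^+=x_i+\epsilon_i\,\nu(x_i)\operatorname{sign}(x_{i-1}),$$

truncated to $[-1,1]$. Here $\nu(x)=\sqrt{1-x^2}$ for $\chi^2$ and $\nu(x)=1-|x|$ for the ratio constraint.

Say that $x$ has *front* $j$ if $x_j\ge0$ and $x_{j+1},\dots,x_{j+N-1}>0$. The initial policy has front $1$. At front $j$ we have $x_{j-1}<0$, so $x_j$ does not increase, while $x_{j+1},\dots,x_{j+N-1}$ do not decrease. The next policy has front $j$ if $x_j^+\ge0$ and front $j+1$ otherwise. Thus a front always exists.

**Step 2: Part (a).** An agent that reaches $\pm1$ stays there, since $\nu(\pm1)=0$, and the claim holds from then on. Before that happens there is no truncation.

Let $\Phi(x)=\int_0^{|x|}dy/\nu(y)$, which is convex, and put $U=\sum_{i=1}^N\Phi(x_i)$. If the front has $x_j=0$, no term of $U$ decreases. Otherwise, convexity gives

$$U^+-U\ge\sum_{i\ne j}\epsilon_i-\epsilon_j\ge(N-1-\kappa)\min_i\epsilon_i\ge0,$$

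with agent indices taken modulo $N$. Hence $U\ge N\Phi(\bar x)$, which implies $\max_i|x_i|\ge\bar x$.

**Step 3: Part (b).** Since $\kappa>N-1$, we can choose $\delta,\xi\in(0,1)$ with

$$\vartheta:=1-\xi-\frac{(1+\xi)(N-1)}{\kappa\,\nu(\delta)}>0.$$

Let $\bar x\le\delta/N$. At front $j$, choose $\epsilon_j=(1+\xi)x_j/\nu(x_j)$ and give every other agent the radius $\epsilon_j/\kappa$. Then $x_j^+=-\xi x_j$, so the front advances.

While $\|x\|_1\le\delta$, every other $|x_i|$ grows by at most $(1+\xi)x_j/(\kappa\nu(\delta))$. Thus $\|x\|_1$ falls by at least $\vartheta x_j$. In $N$ rounds each agent is the front once, and its $|x_i|$ does not decrease before its turn. So $\|x\|_1$ is multiplied by at most $1-\vartheta$ every $N$ rounds. □

## D PROOF OF THEOREM 4.2: AN UNREACHABLE OPTIMAL EQUILIBRIUM

**Step 1: One Block.** Let $n$ be a large multiple of $4$. The agents are $(c,k)$, with team $c\in\{1,2\}$, index $k\in\{1,\dots,n\}$ and actions $\{0,1\}$. For probabilities $y_{c,k}$ of action $1$, define team scores and individual thresholds by

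$$w_c(y)=\frac8n\sum_ky_{c,k}-6\in[-6,2],\qquad\theta_k=\frac{8(k-1/2)}n-6\in(-6,2).$$

Note that $|\theta_k|\ge4/n$. Let $\boldsymbol a^*$ be the profile in which exactly the agents with $\theta_k<0$ play $1$. Then $w(\boldsymbol a^*)=0$.

On $[-6,2]^2$, define Lipschitz functions independent of $n$:

$$v(w)=\big(w_1-\tfrac12w_2^5,\ w_2+\tfrac12w_1^5\big),\qquad\sigma(w)=14\operatorname{clip}(2\|w\|_\infty-1,0,1),$$

$$b_c(w)=\operatorname{clip}(\sigma(w)v_c(w),-7,7).$$

For $i=(c,k)$, let $\boldsymbol a^{(i)}$ be $\boldsymbol a$ with $a_i$ replaced by $0$. Set

$$r_i(\boldsymbol a)=\Big(1-\frac\varepsilon2\Big)\mathbf 1[\boldsymbol a_{-i}=\boldsymbol a^*_{-i}]+\frac\varepsilon4\Big(1+\frac{a_i\,[\,b_c(w(\boldsymbol a^{(i)}))-\theta_k\,]}{13}\Big).$$

The second term lies in $[0,\varepsilon/2]$, so $r_i\in[0,1]$. The first term does not depend on $a_i$. Hence $u_i(1)-u_i(0)$ is a positive multiple of

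$$\mathbb E\,b_c(w(\boldsymbol a^{(i)}))-\theta_k=b_c(w(y))-\theta_k+\mathcal O(n^{-1/2}).\tag{9}$$

The error is uniform in $y$, because $b$ is Lipschitz, each realized score has variance at most $16/n$, and one action changes a score by at most $8/n$.

**Step 2: The Trap.** The set $\|w\|_\infty\ge1$ is covered by four regions:

| Region | Value of $b$ | Strict preference for large $n$, by (9) |
|---|---|---|
| $w_1\ge1,\ w_2\le1$ | $b_1=7$ | all of team 1 prefer action 1 |
| $w_2\ge1,\ w_1\ge-1$ | $b_2=7$ | all of team 2 prefer action 1 |
| $w_1\le-1,\ w_2\ge-1$ | $b_1=-7$ | all of team 1 prefer action 0 |
| $w_2\le-1,\ w_1\le1$ | $b_2=-7$ | all of team 2 prefer action 0 |

With two actions, a surrogate-improving update cannot reduce the probability of a strictly preferred action. So in each region, the first defining inequality still holds after the update. The set $\|w\|_\infty\ge1$ is therefore invariant. It contains the uniform policy, where $w=(-2,-2)$.

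The event $\boldsymbol a_{-i}=\boldsymbol a^*_{-i}$ requires $\|w(\boldsymbol a)\|_\infty\le8/n$. When $\|w(y)\|_\infty\ge1$, Hoeffding's inequality bounds its probability by $e^{-\Omega(n)}$. Thus $J_i\le\varepsilon/2+e^{-\Omega(n)}<\varepsilon$ for large $n$, which proves (c).

**Step 3: Uniqueness of the Equilibrium.** At a Nash equilibrium, (9) determines every agent's action unless its threshold is within $\mathcal O(n^{-1/2})$ of $b_c(w)$. Counting thresholds gives

$$w=\Psi(w)+\mathcal O(n^{-1/2}),\qquad\Psi_c(w):=\operatorname{clip}(\sigma(w)v_c(w),-6,2).$$

We claim that $0$ is the only fixed point of $\Psi$. Suppose $w\ne0$ is fixed. Then $\sigma>0$ and $\sigma v_c=\mu_cw_c$, where $\mu_c\ge1$, with $\mu_c=1$ unless $w_c\in\{-6,2\}$. If one coordinate of $w$ vanishes, the formula for $v$ makes the other vanish. So both are nonzero, and

$$\mu_1=\sigma\Big(1-\frac{w_2^5}{2w_1}\Big),\qquad\mu_2=\sigma\Big(1+\frac{w_1^5}{2w_2}\Big).$$

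If $w_1w_2>0$, then $\mu_2>\mu_1\ge1$, so $|w_2|\ge2$. This gives $w_2^5/(2w_1)\ge16/6$ and $\mu_1<0$, a contradiction. If $w_1w_2<0$, the same argument applies with the indices exchanged.

By compactness, every Nash equilibrium has $\|w\|_\infty\le1/4$ once $n$ is large. Since $b=0$ on $\|w\|_\infty\le1/2$, Hoeffding's inequality gives, at every policy with $\|w\|_\infty\le1/4$,

$$|\mathbb E\,b_c(w(\boldsymbol a^{(i)}))|\le e^{-\Omega(n)}<4/n\le|\theta_k|.$$

At such a policy, each agent strictly prefers its action in $\boldsymbol a^*$. Hence $\boldsymbol a^*$ is the unique Nash equilibrium and is strict.

**Step 4: Joint Return and Replication.** At $\boldsymbol a^*$, every reward is at least $1-\varepsilon/2$. At any other pure profile, at most one agent receives the indicator term, so the total reward is at most $1+n\varepsilon<2n(1-\varepsilon/2)$. This completes (b) for one block.

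Take $N/(2n)$ independent copies, placed consecutively on a path. Properties (b) and (c) hold block by block. Each agent affects at most $2n-1$ others, and a variable in $[0,1]$ has standard deviation at most $1/2$. By (1), $\mathcal C_i\le n$, which proves (a). □
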